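# The Price of Not Averaging in Unprojected Linear TD(0): Tight Robust Rates for the Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Orabona (2026) proved that, on a Markov trajectory with mixing time $\tau$, the Polyak–Ruppert average of unprojected linear TD(0) has the curvature-free rate $\widetilde O(\tau/\sqrt T)$ in the Dirichlet potential. We ask what remains of this guarantee without averaging. For convex SGD, only logarithms are lost. For TD(0), we show that the loss is polynomial, and we determine it. With the best stepsizes for a known horizon $T$, the worst-case error of the last iterate in dimension $d$ is
$$\widetilde\Theta\Big(\min\Big\{(\tau/T)^{2/5},\ \sqrt{\min\{d,\tau\}\,\tau/T}\Big\}\Big).$$
For $d\ge\tau$ and long horizons this is $\tau/\sqrt T$. The best horizon-free schedule has rate $\tau^{3/2}/\sqrt T$, and the schedule of Lee and Orabona has rate $\tau^2/\sqrt T$, whereas averaging can achieve $\sqrt{\tau/T}$. The upper bounds hold with high probability, without projections, and uniformly in the discount factor. The lower bounds cover arbitrary deterministic stepsizes in $[0,1]$ and discount factors close to one.

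## 1 Introduction

Finite-time bounds for TD(0) with linear features are called *fast* if they use the curvature $\omega$ of the problem, and *robust* if they do not. Robust bounds are naturally stated for the Dirichlet potential $f$ of Ollivier (2018) and Liu and Olshevsky (2021), because they then remain informative as the discount factor $\gamma$ tends to one.

The robust analysis of Lee and Orabona (2026) treats $f$ as the objective of a convex problem. It bounds $\sum_t\eta_tf(\theta_t)$ and concludes that the averaged iterate has error $O(1/S_T)$, where $S_T=\sum_{t<T}\eta_t$. For convex SGD, the last iterate would be as good up to a logarithm. This suggests a question: *is averaging needed for the robust rate of TD(0), and if so, how much is it worth?*

**Three prices.** The answer depends on what the stepsize is allowed to know. For $d\ge\tau$ and $T\ge\tau^8$, and up to logarithms, our results read as follows.

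| Output | Stepsizes | Robust rate | Lower bound |
|---|---|---|---|
| Average | horizon-free | $\tau^{1/2}/\sqrt T$ | (for comparison) |
| Last iterate | best for a known $T$ | $\tau/\sqrt T$ | matching |
| Last iterate | best horizon-free | $\tau^{3/2}/\sqrt T$ | matching exponent of $\tau$ |
| Last iterate | Lee and Orabona (2026) | $\tau^{2}/\sqrt T$ | matching |

For known horizons $\tau\le T\le\tau^6$, even the exponent of $T$ changes, from $1/2$ to $2/5$.

**Our approach: delayed dissipation.** Along the mean dynamics, $2f$ is the rate at which $\|\theta-\theta^*\|^2$ is dissipated. The total dissipation is bounded, which is why averaging works. A non-reversible chain, however, can store the error in slow rotations and release it in a short burst at time $T$. We show that the highest possible burst exceeds $1/S_T$ by a factor of order
$$\min\{S_T^{1/3},\,d,\,\tau\}.$$
The same mechanism can store the *noise* injected by large early steps. This second effect separates horizon-free schedules from those that know $T$.

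## 2 Related Work

Robust rates under Markovian sampling were obtained with projections by Bhandari et al. (2018) and Liu and Olshevsky (2021), and without projections by Lee and Orabona (2025, 2026). Kobeissi and Berthier (2026) prove a curvature-free $1/T$ rate for i.i.d. samples, with constants depending on $d$ and $1-\gamma$. All these results concern averaged iterates. The last-iterate bounds of Srikant and Ying (2019) and Li et al. (2026) depend on the curvature, and those of Peng (2026) are tabular.

For convex SGD, the last iterate loses at most a logarithm (Shamir and Zhang, 2013). This loss can be removed if the horizon is known (Jain et al., 2019), but not entirely otherwise (Kornowski and Shamir, 2026). That rotation can separate last and averaged iterates polynomially is known for saddle-point problems (Golowich et al., 2020). The closest curvature-free last-iterate results are the residual bounds for nonexpansive stochastic approximation of Bravo and Cominetti (2024), Blaser and Zhang (2024), and Tamizholi et al. (2026). We return to them in Section 5.

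We borrow several tools. The self-bounding induction and the Poisson decomposition follow Lee and Orabona (2026). Telescoping squared predictions along a trajectory goes back to Schapire and Warmuth (1996). Conditioning on a lagged iterate is as in Bhandari et al. (2018). Our concentration lemma combines the interleaved martingales of Duchi et al. (2012) with the method of Pinelis (1994).

## 3 Setting and Assumptions

Let $(s_t)$ be a finite, irreducible, aperiodic Markov chain with kernel $P$ and stationary law $\pi$. Let $Z_t=(s_t,s_{t+1})$ be its transition chain, with kernel $P_Z$ and stationary law $\pi_Z$, and let $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. We write $\mathbb E_\pi$ for integration over $z=(s,s')\sim\pi_Z$, and abbreviate $\phi=\phi(s)$, $\phi'=\phi(s')$ and $\phi_t=\phi(s_t)$. For $\gamma\in(0,1)$, define
$$\psi=\phi-\gamma\phi',\qquad \chi=\phi'-\gamma\phi,\qquad A_z=\phi\psi^\top,$$
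$$A=\mathbb E_\pi A_z,\qquad H=\tfrac12(A+A^\top),\qquad \Sigma=\mathbb E_\pi\phi\phi^\top .$$
The TD fixed point solves $A\theta^*=\mathbb E_\pi[r(z)\phi]$. Put $\xi(z)=(r(z)-\langle\psi,\theta^*\rangle)\phi$, so that $\mathbb E_\pi\xi=0$. A subscript $t$ denotes evaluation at $Z_t$. In terms of $e_t=\theta_t-\theta^*$, TD(0) is
$$e_{t+1}=e_t+\eta_tg_t,\qquad g_t=\xi_t-A_te_t .$$
We set $S_t=\sum_{k<t}\eta_k$ and $\bar\theta_T=S_T^{-1}\sum_{t<T}\eta_t\theta_t$. With $V=\langle\phi(\cdot),\theta-\theta^*\rangle$ and $\|V\|_{\rm Dir}^2=\frac12\mathbb E_\pi(V(s)-V(s'))^2$, the potential is
$$f(\theta)=(1-\gamma)\,\mathbb E_\pi V(s)^2+\gamma\|V\|_{\rm Dir}^2=\|\theta-\theta^*\|_H^2 ,$$
where $\|x\|_H^2=x^\top Hx$.

**Assumption 3.1.** There are at most $d$ features, and they are linearly independent. The quantities $\|\phi(s)\|$, $|r(z)|$, $\|\theta^*\|$ and $\|e_0\|$ are at most $1$. For some $\tau\ge1$,
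$$\sup_z\|P_Z^k(z,\cdot)-\pi_Z\|_{\rm TV}\le4\cdot2^{-k/\tau}\qquad(k\ge0).\tag{1}$$

This is the setting of Lee and Orabona (2026) after rescaling. To return to their units, divide stepsizes by $\phi_\infty^2$ and multiply errors by $\phi_\infty^2R_{\rm base}^2$.

For fixed $(\tau,d,\gamma)$ and deterministic stepsizes, let $\mathcal R_T$ be the supremum of $\mathbb Ef(\theta_T)$ over all instances satisfying Assumption 3.1, with any law of $s_0$. The letters $c,C$ denote positive absolute constants.

**Structural consequences.** Direct expansion gives
$$\mathbb E_\pi\psi\psi^\top=\mathbb E_\pi\chi\chi^\top=2H-(1-\gamma^2)\Sigma\preceq2H,\qquad A_z=\chi\phi'^\top+\phi\phi^\top-\phi'\phi'^\top.\tag{2}$$
Hence $A=\mathbb E_\pi\phi\psi^\top=\mathbb E_\pi\chi\phi'^\top$, and Cauchy–Schwarz yields
$$|\langle y,Ax\rangle|\le\sqrt2\,\|y\|_\Sigma\|x\|_H,\qquad \|Ax\|^2,\ \|A^\top x\|^2\le2\|x\|_H^2 .\tag{3}$$
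Consequently, for $\eta\in[0,1]$, and also with $A^\top$ in place of $A$,
$$\|(I-\eta A)x\|^2\le\|x\|^2-2\eta(1-\eta)\|x\|_H^2 .\tag{4}$$

## 4 Main Results

All rates are governed by one function:
$$\Psi(s)=\min\{1,\ s^{-2/3},\ K/s\},\qquad K=\min\{d,\tau\},\qquad\Psi(0)=1 .$$

### 4.1 High-Probability Rate for the Last Iterate

We begin with the mean path.

**Theorem 4.1 (Mean path).** Under Assumption 3.1, for all $\eta_0,\dots,\eta_{T-1}\in[0,\frac12]$,
$$\Big\|H^{1/2}\prod_{t<T}(I-\eta_tA)\Big\|^2\le224\,\Psi(S_T).$$

The stochastic iterates obey the same bound, up to logarithms.

**Theorem 4.2 (Last iterate).** Under Assumption 3.1, let $\eta_0\ge\dots\ge\eta_{T-1}>0$ satisfy, for some $\epsilon\in[0,\Psi(S_T)]$,
$$\sum_{t<T}\eta_t^2\le\frac1{100},\qquad \tau\eta_t\le h_t:=\max\Big\{\epsilon,\frac1{1+S_t}\Big\}.\tag{5}$$
Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
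$$f(\theta_n)\le C\log^C(eT/\delta)\,\Psi(S_n)\qquad\text{for all }n\le T .$$
If $\epsilon=0$, then also $f(\bar\theta_T)\le C\log^C(eT/\delta)/S_T$ on this event.

The stepsizes do not depend on $\delta$. Integrating the tail therefore gives $\mathcal R_T=\widetilde O(\Psi(S_T))$, where the tilde hides powers of $\log(eT)$.

**Proof sketch.** For Theorem 4.1 we follow the adjoint flow. A Bessel inequality forces this flow to keep changing direction as long as its norm is large. By (3), each turn uses up both $H$-energy and $\Sigma$-energy, and the latter is limited because $\operatorname{tr}\Sigma\le1$. Counting turns gives the exponent $2/3$.

In Theorem 4.2, the optimal stepsizes have $\tau\sum_t\eta_t^2\gg1$, so the iterates need not stay in a ball of constant radius. We show instead that $\|e_t\|^2=\widetilde O(1+\epsilon S_t)$. The second identity in (2) splits the Markovian bias into a part controlled by $H$ and a part that telescopes. What remains is a linear recursive inequality for $f(\theta_n)$, which we apply three times. Complete proofs are in Appendices A and B.

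### 4.2 Lower Bounds for Every Stepsize Schedule

Let $\lambda=2^{-1/\tau}$, and measure the noise injected before time $t$ by
$$Q_t=\sum_{j,k<t}\eta_j\eta_k\lambda^{|j-k|}.$$

**Theorem 4.3.** Let $\eta_0,\dots,\eta_{T-1}\in[0,1]$ be arbitrary, and suppose $(1-\gamma)S_T\le1/100$. Then:

1. *(Noise.)* $\mathcal R_T\ge c\,Q_T/(1+S_T)$.
2. *(Delayed initial error.)* $\mathcal R_T\ge c\,\Psi(S_T)$.
3. *(Delayed noise.)* $\mathcal R_T\ge c\,KQ_t/S_T$ for every $t<T$ such that $Q_t\ge1$ and $S_T\ge C\max\{KS_t,\ \tau^3Q_T^2\}$.

Thus, when $\gamma$ is close to one, the last-iterate bound of Theorem 4.2 is tight up to logarithms for every schedule it covers.

**Proof sketch.** The hard chain consists of $N$ directed cycles through a common hub. Each cycle rotates its own plane of parameters at its own frequency and dissipates almost nothing. One extra state dissipates along a direction that has a component in all $N$ planes. The phases are chosen to align with this direction at time $T$, which gives an error of order $N/S_T$. Adding a constant vector to all features hardly changes $A$, but it steers the reward noise into the initial configuration of phases. This gives part 3. The complete proof is in Appendix C.

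### 4.3 Optimal Schedules

The following corollaries are proved in Appendix D.

**Corollary 4.4 (Known horizon).** Let $T\ge\tau$ and $\epsilon_*=\min\{(\tau/T)^{2/5},\sqrt{K\tau/T}\}$. For every $\gamma$, the constant stepsize $\epsilon_*/(10\tau)$ gives $\mathcal R_T=\widetilde O(\epsilon_*)$. If $(1-\gamma)T\le1/100$, every schedule in $[0,1]$ has $\mathcal R_T\ge c\,\epsilon_*$.

**Corollary 4.5 (A single schedule for all horizons).**

1. The schedule $\eta_t=\big(25\sqrt{\tau(t+\tau)}\log(t+3)\big)^{-1}$ gives, for every $\gamma$ and every $T\ge\tau$,
$$\mathcal R_T=\widetilde O\big(\min\{(\tau/T)^{1/3},\ K\sqrt{\tau/T}\}\big),\qquad \mathbb Ef(\bar\theta_T)=\widetilde O\big(\sqrt{\tau/T}\big).$$
2. For all $a<3/2$ and $p\ge1$ there are $q$ and $\tau_0$ with the following property. If $d\ge\tau\ge\tau_0$ and $1-\gamma\le\tau^{-q}/100$, then every schedule in $[0,1]$ has a horizon $T\in[\tau^p,\tau^q]$ with $\mathcal R_T>\tau^a/\sqrt T$.

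In part 2 the schedule may depend on $\tau$, $d$ and $\gamma$. Since $\log T=O(\log\tau)$ in this window, allowing logarithmic factors or a polynomial burn-in does not lower the exponent $3/2$.

## 5 Detailed Comparison with Prior Results

**Prior work on robust rates.** Lee and Orabona (2026) use $\eta_t=(c_0\tau\sqrt{t+1}\log(t+3))^{-1}$ with a large constant $c_0$ that depends on $\delta$. This schedule satisfies (5) with $\epsilon=0$. For fixed $c_0$ and $\gamma$ close to one, Theorems 4.2 and 4.3 give
$$\mathcal R_T=\widetilde\Theta\big(\min\{1,\ (\tau^2/T)^{1/3},\ K\tau/\sqrt T\}\big).$$
So their robust bound fails for their last iterate. On the other hand, for $T\ge\tau^6$ the stepsize $1/(10\sqrt T)$ attains their rate $\widetilde O(\tau/\sqrt T)$ without averaging, and without using $\tau$ or $\delta$. The averaged rate $\sqrt{\tau/T}$ is familiar from Markovian convex optimization (Duchi et al., 2012; Dorfman and Levy, 2022). We include it to make the separation self-contained.

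**Prior work on last iterates.** The mean TD map is nonexpansive by (4). For martingale noise, and hence for i.i.d. transitions, Tamizholi et al. (2026) obtain $\mathbb E\|Ae_T\|^2=O(T^{-1/2+\varepsilon})$ for any $\varepsilon>0$. Through $f(\theta_T)\le\|e_T\|\|Ae_T\|$, this gives only $O(T^{-1/4+\varepsilon})$ for the potential. Our bounds have better exponents, allow Markovian noise, and track $\tau$ and $d$ sharply.

**Reversible chains.** For a reversible chain, $A=H$ and the mean path is a gradient descent (Ollivier, 2018). The norm in Theorem 4.1 is then at most $\sup_{0\le x\le2}xe^{-2xS_T}\le\min\{2,1/S_T\}$. The proof of Theorem 4.2 applies with $K=1$, so the last iterate attains $\widetilde O(\sqrt{\tau/T})$. The gaps above are therefore caused by non-reversibility.

**Scope.** Our lower bounds are in expectation, for deterministic stepsizes, and for $\gamma$ close to one. The hard instance depends on the horizon, as is usual for robust rates. We have not optimized the logarithms. We do not know whether the short-horizon term $(\tau/T)^{1/3}$ in Corollary 4.5 is optimal among horizon-free schedules.

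## Appendix A. Mean Path: Proof of Theorem 4.1

The function $\Psi$ is non-increasing and $\max\{1,s\}\Psi(s)$ is non-decreasing. We will use
$$\frac1{1+s}\le\Psi(s)\le\frac2{(1+s)^{2/3}},\qquad\Psi(s/2)\le2\Psi(s),\qquad(1+u)\Psi(u)\le2(1+s)\Psi(s)\ \text{ for }u\le s.\tag{6}$$

**Lemma A.1.** For all $x,y$, we have $|\langle y,Ax\rangle|\le14\tau\|x\|_H\|y\|_H$.

*Proof.* Let $X=\langle\phi(\cdot),x\rangle$, $Y=\langle\phi(\cdot),y\rangle$ and $k=\lceil6\tau\rceil\le7\tau$. Taking second marginals in (1) gives $\|P^k(s,\cdot)-\pi\|_{\rm TV}\le1/16$ for all $s$. Thus $P^k-\mathbf 1\pi^\top$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $1/2$. For the stationary chain, this and the triangle inequality give
$$\operatorname{Var}_\pi Y\le\mathbb E\,(Y(s_0)-Y(s_k))^2\le2k^2\|Y\|_{\rm Dir}^2 .$$
Now
$$\langle y,Ax\rangle=(1-\gamma)\,\mathbb E_\pi[Y(s)X(s)]+\gamma\,\mathbb E_\pi[(Y(s)-\mathbb E_\pi Y)(X(s)-X(s'))].$$
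The last term is at most $2k\gamma\|Y\|_{\rm Dir}\|X\|_{\rm Dir}$ in absolute value. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** For all $s\ge0$, we have $\|H^{1/2}e^{-sA}\|^2\le112\,\Psi(s)$.

*Proof.* Fix a unit vector $w$. Let $v_u=e^{-uA^\top}H^{1/2}w$ and $\mu(u)=\|v_u\|^2$. Then $\mu(0)\le2$ and $\mu'(u)=-2\|v_u\|_H^2$. For every $x$,
$$\int_0^\infty\langle v_u,x\rangle^2du\le\int_0^\infty\|e^{-uA}x\|_H^2\,du\le\tfrac12\|x\|^2 .\tag{7}$$
Summing over an orthonormal basis gives $\int\mu\le d/2$. Averaging over $x=\phi$ gives $\int\|v_u\|_\Sigma^2\,du\le1/2$.

For $a\in(0,2]$, consider the interval $I_a=\{u:a\le\mu(u)<2a\}$. We have $\int_{I_a}\|v_u\|_H^2\,du\le a/2$. Put $L=2/a$ and choose $p=\lfloor|I_a|/L\rfloor$ disjoint subintervals of $I_a$ of length $L$.

Let $J$ be one of them, and let $u\in J$. By (7) with $x=v_u$, some $r\in J$ satisfies
$$\langle v_r,v_u\rangle^2\le\mu(u)/(2L)\le\mu(u)^2/4 .$$
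The function $r\mapsto\langle v_r,v_u\rangle$ equals $\mu(u)$ at $r=u$, so it varies by at least $a/2$ on $J$. Its derivative is $-\langle v_r,Av_u\rangle$. Integrating over $u\in J$, we obtain
$$1\le\iint_{J\times J}|\langle v_r,Av_u\rangle|\,dr\,du .$$
By (3), the right side is at most $\sqrt2L\,(\int_J\|v\|_\Sigma^2)^{1/2}(\int_J\|v\|_H^2)^{1/2}$. By Lemma A.1, it is also at most $14\tau L\int_J\|v\|_H^2$.

Summing over the $p$ subintervals, with Cauchy–Schwarz in the first case, gives $p\le\sqrt{2/a}$ and $p\le14\tau$. Also $2p=pLa\le d/2$. Therefore
$$|I_a|\le(p+1)L\le\frac4a\min\{\sqrt{2/a},\,14K\}.$$
The intervals $I_a$ with $a=2^j\mu(s)\le2$, $j\ge0$, cover $[0,s]$. Hence
$$s\le\frac8{\mu(s)}\min\{\sqrt{2/\mu(s)},\,14K\}.$$
Together with $\mu(s)\le2$, this gives $\mu(s)\le112\Psi(s)$. ∎

*Proof of Theorem 4.1.* Von Neumann's inequality (1951) states that $\|F(B)\|\le\sup_{|z|\le1}|F(z)|$ for every Hilbert space contraction $B$ and every entire function $F$. By (4), $I-A$ is a contraction.

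If $|z|\le1$ and $\zeta=1-z$, then $|\zeta|^2\le2\operatorname{Re}\zeta$. For $\eta\le\frac12$, this gives $|1-\eta\zeta|^2\le1-\eta\operatorname{Re}\zeta\le|e^{-\eta\zeta/2}|^2$. Hence $e^{\eta A/2}(I-\eta A)$ is a contraction.

All these matrices commute, so $\prod_t(I-\eta_tA)$ equals $e^{-S_TA/2}$ times a contraction. Apply Lemma A.2 and (6). ∎

## Appendix B. Last Iterate: Proof of Theorem 4.2

In this appendix, $x\lesssim y$ means $x\le C\log^C(eT/\delta)\,y$. Set $m=\lceil\tau\log_2(4T)\rceil\lesssim\tau$, so that the distance in (1) is at most $1/T$ for $k=m$. For $j<0$, let $\theta_j=\theta_0$ and let $\mathcal F_j$ be trivial. Define
$$\Delta_t=e_t-e_{t-m},\qquad\sigma_t=1+S_t,\qquad D_t^2=1+\epsilon S_t .$$
From (5) and (6) we have $\eta_0\le1/10$, $m\eta_0\lesssim1$ and $\sum_t\eta_t/\sigma_t\lesssim1$. Moreover,
$$h_t\le\Psi(S_t),\qquad h_t\sigma_t\le D_t^2\le2\min\{\sigma_t^{1/3},\tau\},\qquad h_t^2D_t^2\le\frac{h_tD_t^4}{\sigma_t}\le\frac8{\sigma_t},\tag{8}$$
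$$\tau\sum_{t<n}\eta_t^2\le\sum_{t<n}\eta_th_t\lesssim D_n^2 .\tag{9}$$
For indices $k\ge0$ with $t-m-1\le k\le t$, we also have $\sigma_k\le\sigma_t\lesssim\sigma_k$ and $h_k\lesssim h_t$.

### B.1 Concentration for lagged functions

**Lemma B.1.** Let $n\le T$. For $t<n$, let $y_t$ be an $\mathcal F_{t-m}$-measurable random function of $z$ with values in a Euclidean space. Suppose $\|y_t(z)\|\le B$ for a deterministic $B>0$, and put $W=\sum_t\mathbb E_\pi\|y_t\|^2$. With probability at least $1-\delta/(5T)$,
$$\Big\|\sum_{t<n}\big(y_t(Z_t)-\mathbb E_\pi y_t\big)\Big\|\lesssim\sqrt{\tau W}+\tau B .$$

*Proof.* The terms with $t<m$ contribute at most $2mB$. For $t\ge m$, replacing the summand by $X_t=y_t(Z_t)-\mathbb E[y_t(Z_t)\mid\mathcal F_{t-m}]$ costs at most $2B$ in total. We have $\|X_t\|\le2B$, and the conditional variances $w_t=\mathbb E[\|X_t\|^2\mid\mathcal F_{t-m}]$ sum to at most $W+B^2$.

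Within each residue class modulo $m$, the $X_t$ are martingale differences. The Hessian of $x\mapsto\cosh\|x\|$ is at most $\cosh\|x\|\cdot I$. For $0<\beta\le1/(2B)$, Taylor's formula therefore gives
$$\mathbb E[\cosh(\beta\|x+X_t\|)\mid\mathcal F_{t-m}]\le e^{2\beta^2w_t}\cosh(\beta\|x\|).$$
Thus $\cosh(\beta\|\sum X_t\|)\exp(-2\beta^2\sum w_t)$, with sums over one class, has mean at most $1$.

Apply Markov's inequality to each of the at most $\min\{m,T\}$ nonempty classes and each $\beta=2^{-j}/B$, $1\le j\le T$. Summing over the classes shows that, with the stated probability, for all these $\beta$,
$$\Big\|\sum_tX_t\Big\|\le2\beta(W+B^2)+\frac m\beta\log\frac{10T^3}\delta .$$
Choose the largest such $\beta$ not exceeding $\sqrt{m/(W+B^2)}$. It exists because $W\le TB^2$. ∎

We use this lemma at most $5T$ times, and work on the event that all its conclusions hold.

### B.2 Growth of the iterates

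**Lemma B.2.** There is a deterministic $L$ with $1\le L\lesssim1$ such that $\|e_n\|\le\rho_n:=4LD_n$ for all $n\le T$.

*Proof.* The claim holds for $n=0$. Assume it for all $t<n$, so that $\|e_t\|\le\rho_n$. Put
$$x_t=\langle\phi_t,e_t\rangle,\qquad x_t'=\langle\phi_{t+1},e_t\rangle,\qquad p_t=x_t-\gamma x_t' .$$
Then $\|g_t\|\le3+|p_t|\le5\rho_n$, and $2\langle e_t,A_te_t\rangle=2x_tp_t\ge p_t^2+x_t^2-x_t'^2$.

For $t<n-1$ we have $|x_t'^2-x_{t+1}^2|\le10\eta_t\rho_n^2$. Since the stepsizes are non-increasing,
$$\sum_{t<n}\eta_t(x_t'^2-x_t^2)+\sum_{t<n}\eta_t^2\|g_t\|^2\le\Big(\eta_0+35\sum_t\eta_t^2\Big)\rho_n^2\le0.45\rho_n^2 .$$
Expanding $\|e_n\|^2$ therefore gives
$$\|e_n\|^2\le1+0.45\rho_n^2-\sum_{t<n}\eta_tp_t^2+2\sum_{t<n}\eta_t\langle\xi_t,\Delta_t\rangle+2\sum_{t<n}\eta_t\langle\xi_t,e_{t-m}\rangle .$$
As $\|\xi_t\|\le3$, the term containing $\Delta_t$ is at most
$$6m\sum_{k<n}\eta_k^2(3+|p_k|)\le\sum_{k<n}\eta_kp_k^2+\sum_{k<n}(18m\eta_k^2+9m^2\eta_k^3).$$
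The first sum on the right cancels the negative term above, and the second is $\lesssim D_n^2$ by (9).

For the remaining term, apply Lemma B.1 to $y_t(z)=\eta_t\langle\xi(z),e_{t-m}\rangle\mathbf 1\{\|e_{t-m}\|\le\rho_n\}$. The indicators equal one by the induction hypothesis. By (9), the term is $\lesssim\rho_nD_n$.

We conclude that $\|e_n\|^2\le0.45\rho_n^2+L\rho_nD_n+LD_n^2$ for some $1\le L\lesssim1$ that does not depend on the choice of the radii. For $\rho_n=4LD_n$, the right side is less than $\rho_n^2$. ∎

In particular, $\eta_k\|g_k\|\lesssim h_kD_k/\tau$. Together with (8), this gives
$$\|\Delta_t\|\lesssim h_tD_t\lesssim\sigma_t^{-1/2},\qquad\|\Delta_t-\Delta_{t-1}\|\lesssim h_tD_t/\tau .\tag{10}$$

### B.3 Estimates for the mean propagator

Fix $1\le n\le T$. For $-1\le t<n$, define
$$M_t=H^{1/2}\prod_{t<k<n}(I-\eta_kA),\qquad u_t=S_n-S_{t+1},\qquad\Psi_n=\Psi(S_n),\qquad\kappa=\sigma_n\Psi_n\ge1 .$$
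Sums below run over $0\le t<n$ unless indicated otherwise.

Call $t$ *early* if $S_t\le S_n/2$, and *late* otherwise. For early $t$ we have $\Psi(u_t)\le4\Psi_n$, because either $S_n\le1$ or $u_t\ge S_n/4$. For late $t$ we have $h_t\le2\Psi_n$ and $\sigma_t\ge\sigma_n/2$. With Theorem 4.1 and (6), this yields
$$\|M_t\|^2\lesssim\Psi(u_t)\le\frac{2\kappa}{1+u_t},\qquad\frac{\Psi(u_t)}{\sigma_t}\le h_t\Psi(u_t)\le4\Psi_n .\tag{11}$$
Since $\sum\eta_t/(1+u_t)\lesssim1$ and $\sigma_t+(1+u_t)\ge\sigma_n$,
$$\sum\eta_t\Psi(u_t)\lesssim\kappa,\qquad\sum\frac{\eta_t}{\sigma_t(1+u_t)}\lesssim\frac1{\sigma_n}.\tag{12}$$

Let $q_t=\mathbb E_\pi\|M_t\phi\|^2$. The factors of $M_t$ other than $H^{1/2}$ commute, so telescoping (4) gives $\sum\eta_t\|M_tx\|^2\le\|x\|^2$. Hence $\sum\eta_tq_t\le1$. Using $q_t\lesssim\Psi_n$ at early times and $1/\sigma_t\le2\Psi_n$ at late times,
$$\sum\eta_th_tq_t\le\epsilon+\sum\eta_tq_t/\sigma_t\lesssim\Psi_n .\tag{13}$$

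For a unit vector $w$, put $v_t=M_t^\top w$, so that $v_{t-1}=(I-\eta_tA^\top)v_t$. By (4), $\eta_t\|v_t\|_H^2\le\|v_t\|^2-\|v_{t-1}\|^2$. Summation by parts, (11) and (12) give
$$\sum\eta_t(1+u_t)\|v_t\|_H^2\le\|v_{n-1}\|^2+\sum\eta_t\|v_t\|^2\lesssim\kappa .\tag{14}$$

**Lemma B.3.** Simultaneously for all unit vectors $w$,
$$\sum\eta_th_t\|M_t\phi_t\|^2\lesssim\Psi_n,\qquad\sum\eta_t(1+u_t)\langle v_t,\chi_t\rangle^2\lesssim\kappa .$$

*Proof.* First apply Lemma B.1 to $y_t=\eta_th_t\|M_t\phi\|^2$. By (11) and (13), we have $B\lesssim\Psi_n/\tau$ and $\sum\mathbb E_\pi y_t\lesssim\Psi_n$. Also $W\le B\sum\mathbb E_\pi y_t$. This proves the first bound.

Next apply it, in Frobenius norm, to $y_t=\eta_t(1+u_t)M_t\chi\chi^\top M_t^\top$. By (11), $\|y_t\|\lesssim\eta_t\kappa$, so $B\lesssim\kappa/\tau$. Since $\mathbb E_\pi\|M_t\chi\|^2\le4q_t$, (13) gives
$$\tau W\lesssim\kappa\sigma_n\sum\eta_th_tq_t\lesssim\kappa^2 .$$
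Finally, $\sum\mathbb E_\pi y_t$ has operator norm $\lesssim\kappa$ by (2) and (14). ∎

### B.4 Proof of Theorem 4.2

Unrolling the recursion gives $H^{1/2}e_n=M_{-1}e_0+I_1+I_2$, where
$$I_1=\sum\eta_tM_t\big(\xi_t+(A-A_t)e_{t-m}\big),\qquad I_2=\sum\eta_tM_t(A-A_t)\Delta_t .$$
Theorem 4.1 gives $\|M_{-1}e_0\|^2\lesssim\Psi_n$.

**Bound on $I_1$.** Apply Lemma B.1 to
$$y_t(z)=\eta_tM_t(\xi(z)-A_ze_{t-m})\,\mathbf 1\{\|e_{t-m}\|\le\rho_t\}.$$
By (8) and (11), $\tau B\lesssim\max_th_tD_t\Psi(u_t)^{1/2}\lesssim\Psi_n^{1/2}$. By (2), $\mathbb E_\pi\|y_t\|^2\lesssim\eta_t^2\big(q_t+\Psi(u_t)f(\theta_{t-m})\big)$. The indicators equal one by Lemma B.2, so (13) gives
$$\|I_1\|^2\lesssim\Psi_n+\sum\eta_th_t\Psi(u_t)f(\theta_{t-m}).$$

**Bound on $I_2$.** Let $\Pi_t=\phi_t\phi_t^\top$. For a unit vector $w$, (2) gives
$$\langle w,I_2\rangle=\sum\eta_t\langle A^\top v_t,\Delta_t\rangle-\sum\eta_t\langle v_t,\chi_t\rangle\langle\phi_{t+1},\Delta_t\rangle-\sum\eta_t\langle v_t,(\Pi_t-\Pi_{t+1})\Delta_t\rangle .\tag{15}$$
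Apply Cauchy–Schwarz with weights $1+u_t$ to the first two sums. By (3), (10), (12), (14) and Lemma B.3, each is $\lesssim(\kappa/\sigma_n)^{1/2}=\Psi_n^{1/2}$ in absolute value.

Since $\Delta_0=0$, the third sum in (15) equals
$$\begin{aligned}&-\eta_{n-1}\langle v_{n-1},\Pi_n\Delta_{n-1}\rangle+\sum_{t=1}^{n-1}(\eta_t-\eta_{t-1})\langle v_{t-1},\Pi_t\Delta_{t-1}\rangle\\&+\sum_{t=1}^{n-1}\eta_t^2\langle A^\top v_t,\Pi_t\Delta_{t-1}\rangle+\sum_{t=1}^{n-1}\eta_t\langle v_t,\Pi_t(\Delta_t-\Delta_{t-1})\rangle .\end{aligned}$$
By (10) and (11), $\|v_t\|\|\Delta_t\|\lesssim\Psi_n^{1/2}$. The stepsizes are monotone, so the first line is $\lesssim\Psi_n^{1/2}$ in absolute value. The sum containing $\eta_t^2$ is bounded in the same way as the first sum in (15). By (10), Cauchy–Schwarz, (9) and Lemma B.3, the absolute value of the last sum is
$$\lesssim\frac{D_n}\tau\sum\eta_th_t\|M_t\phi_t\|\lesssim\frac{D_n^2}\tau\Psi_n^{1/2}\le2\Psi_n^{1/2}.$$
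Thus $\|I_2\|^2\lesssim\Psi_n$.

**Bootstrap.** We have shown that, for every $n\le T$,
$$f(\theta_n)\lesssim\Psi_n+\sum_{t<n}\eta_th_t\Psi(u_t)f(\theta_{t-m}).\tag{16}$$
Suppose that $f(\theta_t)\lesssim\sigma_t^a$ for all $t\le T$, where $a\in\{\frac13,0,-\frac13\}$. Then $h_tf(\theta_{t-m})\lesssim\sigma_t^{a-2/3}$.

The early terms in (16) sum to $\lesssim\Psi_n\sigma_n^{a+1/3}\sum\eta_t/\sigma_t$. By (12), the late terms sum to $\lesssim\sigma_n^{a-2/3}\kappa$. Hence
$$f(\theta_n)\lesssim\Psi_n\sigma_n^{a+1/3}\lesssim\sigma_n^{a-1/3}\qquad(n\le T).$$
Lemma B.2 and (8) give the hypothesis for $a=\frac13$. It follows for $a=0$, and then for $a=-\frac13$. The third application gives $f(\theta_n)\lesssim\Psi_n$.

**The average.** If $\epsilon=0$, then $\|e_t\|\lesssim1$ and $\|\Delta_t\|\lesssim1/\sigma_t$. Let $F(e,z)=\langle e,\xi(z)+(A-A_z)e\rangle$. Expanding $\|e_T\|^2$ gives
$$2\sum_{t<T}\eta_tf(\theta_t)\le1+\sum_{t<T}\eta_t^2\|g_t\|^2+2\sum_{t<T}\eta_tF(e_t,Z_t).$$
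Replacing $e_t$ by $e_{t-m}$ in the last sum costs $\lesssim\sum_t\eta_t/\sigma_t\lesssim1$. The resulting sum is $\lesssim1$ by Lemma B.1, truncated as before, and (9). Convexity of $f$ gives $f(\bar\theta_T)\lesssim1/S_T$. ∎

## Appendix C. Lower Bounds: Proof of Theorem 4.3

Write $S=S_T$. All chains start in stationarity. Let $(\varsigma_t)$ be the symmetric Markov chain on $\{\pm1\}$ with $\mathbb E\varsigma_j\varsigma_k=\lambda^{|j-k|}$.

Each instance is the product of this sign chain with an independent *base chain*, which determines the features. The reward is either $0$ or $\varsigma_t$, so $\theta^*=0$. If the base chain is within total variation $\frac32\lambda^k$ of stationarity after $k$ steps, then the product is within $2\lambda^k$. Its transition chain is then within $2\lambda^{k-1}\le4\lambda^k$, so (1) holds.

### C.1 Two scalar instances

*Proof of part 1.* Let $\phi_t\in\{0,1\}$ be i.i.d., equal to $0$ with probability $p=1/(10(1+S))$. Take rewards $\varsigma_t$ and $\theta_0=0$. Then $A_t\in[0,1]$ and $p(1-p)\le A\le1-\gamma+p$. Moreover,
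$$\theta_T=\sum_{t<T}\eta_t\varsigma_tG_t,\qquad G_t=\phi_t\prod_{t<k<T}(1-\eta_kA_k)\in[0,1].$$
We have $\mathbb E(1-G_t)\le p+SA\le1/4$, and so $\mathbb E\,G_jG_k\ge\mathbb E(G_j+G_k-1)\ge1/2$. The signs are independent of $(G_t)$, hence $\mathbb Ef(\theta_T)\ge AQ_T/2$. ∎

Next let $\phi_t=\pm\sqrt\alpha$ be i.i.d. and uniform, with $\alpha=1/(4(1+S))$, zero rewards and $\theta_0=1$. Then $A=\alpha$ and $A_t\in[0,2\alpha]$, so $\theta_T\ge1/2$. Therefore
$$\mathcal R_T\ge\frac1{16(1+S)} .\tag{17}$$

### C.2 A chain that delays dissipation

Let $N\ge1$ be an integer with $1100N\le\min\{K,S^{1/3}\}$, and put $\ell=100N$.

**The base chain.** Its states are a hub $o$, a state $\star$, and the pairs $(k,j)$ with $1\le k\le N$ and $1\le j<\ell$. From $o$, it moves to each $(k,1)$ with probability $1/(\ell N)$, moves to $\star$ with probability $1/\ell$, and otherwise stays. The other moves are deterministic:
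$$(k,1)\to(k,2)\to\dots\to(k,\ell-1)\to o,\qquad\star\to o .$$
Thus $\pi(o)=\frac12$, $\pi(\star)=\frac1{2\ell}$ and $\pi(k,j)=\frac1{2\ell N}$.

Every state satisfies $P^\ell(s,o)\ge(1-2/\ell)^\ell\ge1/16$. By coupling, the distance to stationarity after $k$ steps is at most
$$(15/16)^{\lfloor k/\ell\rfloor}\le\tfrac{16}{15}\lambda_0^k,\qquad\lambda_0:=2^{-1/(11\ell)}\le\lambda .\tag{18}$$

**The features.** View $\mathbb R^{2N}$ as $N$ planes. Let $J$ be the rotation by $\pi/2$, let $R=e^{2\pi J/\ell}$, and let $\mathbf u=(1,0)^\top$. Define
$$b=N^{-1/2}(\mathbf u,\dots,\mathbf u),\qquad\Omega=\operatorname{diag}\big(\tfrac kNJ\big)_{k\le N},\qquad x=e^{N\Omega}b,\qquad\alpha=\frac{4N^2}{S\sin(2\pi/\ell)}\le\frac{100N^3}S .$$
Set $\varphi(o)=0$ and $\varphi(\star)=\sqrt{2N^2/S}\,b$. Let $\varphi(k,j)$ equal $\sqrt{\alpha k/N}\,(R^j-I)\mathbf u$ in plane $k$, and zero in the other planes. These vectors span $\mathbb R^{2N}$, and $\|\varphi\|\le20\sqrt{N^3/S}\le1/2$. We use two instances:

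- **Instance I:** features $\varphi$, zero rewards, and $\theta_0=x$.
- **Instance II:** features $\varphi+x/2$, rewards $\varsigma_t$, and $\theta_0=0$.

Both satisfy Assumption 3.1. Consecutive features differ by at most $\sqrt{N/S}$ along the $N$ cycles, and by $\sqrt{2N^2/S}$ on the edges at $\star$. Since $A_z=\phi(\phi-\phi')^\top+(1-\gamma)\phi\phi'^\top$, we have $\|A_z\|\le a$, where
$$a=2/N\ \text{ in Instance I},\qquad a=2N/\sqrt S\ \text{ in Instance II}.$$

Let $\Gamma_t=\prod_{t<k<T}(I-\eta_kA)$ for $-1\le t<T$. These matrices are contractions by (4).

**Lemma C.1.** In both instances, $H\succeq\frac N{200S}bb^\top$. Moreover, $\langle b,\Gamma_tx\rangle\ge1/2$ whenever $S_{t+1}\le S/(2N)$.

*Proof.* The matrix $A^{(1)}=\mathbb E_\pi\phi(\phi-\phi')^\top$ is the same in both instances, because $\mathbb E_\pi(\phi-\phi')=0$. We have
$$\sum_{j=0}^{\ell-1}(R^j\mathbf u-\mathbf u)(R^j\mathbf u-R^{j+1}\mathbf u)^\top=\frac\ell2(I-R^\top)=\frac\ell2\sin\frac{2\pi}\ell\Big(J+\tan\frac\pi\ell\,I\Big).$$
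Adding the contributions of the cycles and of $\star$ gives
$$A^{(1)}=\frac NS(G+E),\qquad G=\Omega+\frac{bb^\top}{100},\qquad0\preceq E\preceq\frac4\ell I .$$
The first claim follows from $A=\gamma A^{(1)}+(1-\gamma)\Sigma$ and $\gamma\ge1/2$.

Put $u=N(S-S_{t+1})/S\le N$. We compare $\Gamma_t$ with $e^{-u\Omega}$ in three steps, using that all the factors and semigroups involved are contractions.

First, $\|A-A^{(1)}\|\le1-\gamma$, so $\|A\|\le2N/S$. Replacing each $I-\eta_kA$ by $e^{-\eta_kA}$ costs at most $\sum_k\eta_k^2\|A\|^2/2\le2N^2/S\le0.01$.

Second, replacing $A$ by $(N/S)G$ costs at most $N\|E\|+(1-\gamma)S\le0.05$.

Third, for unit vectors $y,y'$, Duhamel's formula gives
$$\langle y,(e^{-u\Omega}-e^{-uG})y'\rangle=\frac1{100}\int_0^u\langle e^{-(u-r)G^\top}y,b\rangle\,\langle b,e^{-r\Omega}y'\rangle\,dr .$$
Differentiating $\|e^{-rG^\top}y\|^2$ shows that $\int_0^\infty\langle e^{-rG^\top}y,b\rangle^2dr\le50$. Orthogonality of the frequencies $k/N$ gives $\int_0^{2\pi N}\langle b,e^{-r\Omega}y'\rangle^2dr=\pi$. So this step costs at most $\sqrt{50\pi}/100<0.13$.

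In total, $\|\Gamma_t-e^{-u\Omega}\|\le1/5$. If $S_{t+1}\le S/(2N)$, then $N-u\le1/2$, and $\langle b,e^{-u\Omega}x\rangle=\langle b,e^{(N-u)\Omega}b\rangle\ge\cos\frac12>0.7$. ∎

### C.3 From the mean path to the trajectory

Let $\hat e_0=e_0$ and $\hat e_{t+1}=(I-\eta_tA)\hat e_t+\eta_t\xi_t$. Put $B=1$ in Instance I and $B=\sqrt{Q_T}$ in Instance II. Conditioning on the base chain shows that $\|\hat e_t\|_{L^2}\le B$ for all $t\le T$.

**Lemma C.2.** If $\zeta:=a\sqrt{\ell Q_T}\le c$, then $\|e_T-\hat e_T\|_{L^2}\le C\zeta B$.

*Proof.* Fix $n\le T$, and define the time-dependent Poisson solution
$$U_t=\sum_{k=t}^{n-1}\eta_k\Big(\prod_{k<j<n}(I-\eta_jA)\Big)\mathbb E[A-A_k\mid\mathcal F_t],\qquad U_n=0 .$$
Then $e_n-\hat e_n=\sum_{t<n}(U_t-\mathbb E[U_{t+1}\mid\mathcal F_t])e_t$. Summation by parts gives
$$e_n-\hat e_n=U_0e_0+\sum_{t<n}\big(U_{t+1}-\mathbb E[U_{t+1}\mid\mathcal F_t]\big)e_t+\sum_{t<n}U_{t+1}(e_{t+1}-e_t).\tag{19}$$
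The matrix $A_k$ depends only on the base chain. By (18), $\|U_t\|\le8a\nu_t$, where $\nu_t=\sum_{k=t}^{T-1}\eta_k\lambda_0^{k-t}$. Expanding the sums and using $\frac12\le\lambda_0\le\lambda$,
$$\sum_t\nu_t^2\le\frac{Q_T}{1-\lambda_0^2}\le22\ell Q_T,\qquad\sum_t\eta_t\nu_{t+1}\le Q_T .$$

Let $X=\max_{t\le T}\|e_t\|_{L^2}$, which is finite. The middle sum in (19) has orthogonal terms. Thus the first two terms of (19) have $L^2$ norm at most $C\zeta X$. The last has norm at most
$$8aQ_T\big(aX+\sup_z\|\xi(z)\|\big)\le8\zeta^2X+8\zeta B .$$
Hence $\|e_n-\hat e_n\|_{L^2}\le C\zeta(X+B)$ for all $n\le T$. For small $\zeta$, this forces $X\le2B$ and proves the lemma. ∎

### C.4 Proofs of parts 2 and 3

*Proof of part 2.* If $\min\{K,S^{1/3}\}<1100$, then $\Psi(S)\le C/(1+S)$ and (17) suffices. Otherwise take $N=\lfloor\min\{K,S^{1/3}\}/1100\rfloor$, so that $\Psi(S)\le2200N/S$.

In Instance I we have $\zeta^2=400Q_T/N$. By Lemma C.2, there is an absolute $c_1>0$ such that $Q_T\le c_1N$ implies $\|e_T-\hat e_T\|_{L^2}\le1/4$. In that case, Lemma C.1 gives $\langle b,\hat e_T\rangle\ge1/2$, and so $\mathbb Ef(\theta_T)\ge N/(3200S)$. If instead $Q_T>c_1N$, part 1 gives $\mathcal R_T\ge cN/S$. ∎

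*Proof of part 3.* The hypotheses give $S\ge\tau^3\ge K^3$. If $K<1100$, part 1 suffices. Otherwise take $N=\lfloor K/1100\rfloor$ and use Instance II. Define
$$X=\sum_{k<T}\eta_k\langle b,\Gamma_kx\rangle\varsigma_k,\qquad Y=\sum_{j<t}\eta_j\varsigma_j,\qquad g=\frac S{4N}\ge275\tau^2 .$$
If $k+1\le t+g$, then $S_{k+1}\le S_t+g\le S/(2N)$, so $\langle b,\Gamma_kx\rangle\ge1/2$. All other coefficients $\langle b,\Gamma_kx\rangle$ are at least $-1$. Since $1/(1-\lambda)\le2\tau$ and $Q_t\ge1$,
$$\mathbb E\,XY\ge\frac{Q_t}2-\frac{\lambda^g}{(1-\lambda)^2}\ge\frac{Q_t}2-4\tau^22^{-275\tau}\ge\frac{Q_t}4 .$$
As $\mathbb EY^2=Q_t$, we obtain $\|X\|_{L^2}\ge\sqrt{Q_t}/4$.

Now $\langle b,\hat e_T\rangle=X/2+\sum_k\eta_k\varsigma_k\langle b,\Gamma_k\varphi(s_k)\rangle$. The last sum has $L^2$ norm at most $20\sqrt{N^3Q_T/S}$. This quantity equals $\zeta$, and it is small by the hypothesis on $S$. Lemma C.2 and $Q_T\ge1$ give
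$$\|\langle b,e_T\rangle\|_{L^2}\ge\frac{\sqrt{Q_t}}8-C\sqrt{\frac{N^3}S}\,Q_T\ge\frac{\sqrt{Q_t}}{16},$$
provided the constant in that hypothesis is large enough. The bound on $H$ in Lemma C.1 finishes the proof. ∎

## Appendix D. Stepsize Schedules: Proofs of the Corollaries

For $T\ge\tau$, split the indices $0,\dots,T-1$ into at most $2T/\tau$ blocks of at most $\lceil\tau\rceil$ consecutive integers. Inside a block, $\lambda^{|j-k|}\ge1/2$. Cauchy–Schwarz over the blocks gives
$$Q_T\ge\frac{\tau S_T^2}{4T}.\tag{20}$$

*Proof of Corollary 4.4.* Put $S_*=\epsilon_*T/\tau=\min\{(T/\tau)^{3/5},\sqrt{KT/\tau}\}\ge1$. Then $\Psi(S_*)=\epsilon_*$.

The proposed stepsize has $S_T=S_*/10$ and $\sum_t\eta_t^2\le K/(100\tau)\le1/100$. It satisfies (5) with $\epsilon=\epsilon_*$, and $\Psi(S_T)\le10\epsilon_*$. Theorem 4.2 gives the upper bound.

For the lower bound, $S_T\le T$ ensures that Theorem 4.3 applies. If $S_T\le S_*$, use part 2. Otherwise, part 1 and (20) give $\mathcal R_T\ge c\tau S_T/T\ge c\epsilon_*$. ∎

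*Proof of Corollary 4.5, part 1.* The integral test gives $\sum_t((t+1)\log^2(t+3))^{-1}\le3/\log2$, so $\sum_t\eta_t^2\le1/100$. Also,
$$\tau\eta_t\le\tfrac1{25}\sqrt{\tau/(t+\tau)},\qquad1+S_t\le2\sqrt{(t+\tau)/\tau}.$$
Thus (5) holds with $\epsilon=0$. For $T\ge\tau$ we have $S_T\ge c\sqrt{T/\tau}/\log(T+3)$, and Theorem 4.2 gives both bounds. ∎

The schedule of Lee and Orabona is checked in the same way. For $c_0\ge25$, it has $\tau\eta_t\le1/(25\sqrt{t+1})$ and $1+S_t\le2\sqrt{t+1}$, and $S_T=\widetilde\Theta(\sqrt T/(c_0\tau))$.

*Proof of Corollary 4.5, part 2.* We may assume $1\le a<3/2$ and $p\ge20$. Set
$$j_*=\Big\lceil\frac2{3-2a}\Big\rceil,\qquad q=p+6j_*+1,\qquad T_j=\lceil\tau^{p+6j}\rceil\quad(0\le j\le j_*).$$
Theorem 4.3 applies at each $T_j$, with $K=\tau$. Suppose that $\mathcal R_{T_j}\le\tau^a/\sqrt{T_j}$ for all $j$. Below, $o(1)$ refers to $\tau\to\infty$ and is uniform over schedules.

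Part 2 of the theorem gives $\Psi(S_{T_j})\le C\tau^{-8}$. For large $\tau$, this forces $S_{T_j}\ge\tau^3$, so $\Psi(S_{T_j})=\tau/S_{T_j}$. Write $S_{T_j}=\tau^{x_j}\sqrt{T_j}$. Part 2 then gives
$$x_j\ge1-a-o(1).$$
Part 1 and (20) give $\frac14\tau^{1+2x_j}\le Q_{T_j}\le C\tau^{a+x_j}$, and hence $x_j\le a-1+o(1)$.

For large $\tau$, it follows that $|x_j|\le1/2$ and $1\le Q_{T_j}\le\tau^2$. Therefore $S_{T_{j+1}}\ge\frac12\tau^2S_{T_j}$ and $S_{T_{j+1}}\ge\tau^{12}$. So part 3 applies with $t=T_j$ and $T=T_{j+1}$, and gives $c\,\tau^{2+2x_j-x_{j+1}}\le\tau^a$. That is,
$$x_{j+1}-x_j\ge2-a+x_j-o(1)\ge3-2a-o(1).$$
Summing over $j<j_*$ gives $x_{j_*}-x_0\ge2-o(1)$. For large $\tau$, this contradicts $|x_j|\le1/2$. ∎
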